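# The worm process for a finite abelian ferromagnet is rapidly mixing on all graphs only for products of Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collevecchio, Garoni, Hyndman and Tokarev showed that the Ising worm process has polynomial relaxation time, whatever the graph and the temperature. We determine which zero-field ferromagnets on a finite abelian group, in the sense of Ginibre, share this property: only products of independent Ising models do. For every other such model, at every fixed positive finite temperature, the relaxation time is exponential on some graphs of bounded degree. Examples are the Potts models with $q\ge3$, the clock models with $q\ge5$, and two Ising models joined by an arbitrarily weak positive four-spin coupling. For these, the bound extends to all local chains on the high temperature expansion with sublinearly many defects and subexponential defect weights.

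## 1 Introduction

Let $\Gamma$ be a nontrivial finite abelian group, and let $\Lambda$ be its dual. We write both additively, and denote the character labelled by $a\in\Lambda$ by $\chi_a$. An *abelian ferromagnet* on a finite graph $G=(V,E)$, at inverse temperature $0<\beta<\infty$, has Gibbs measure

$$
\mathbb P(\theta)\propto\prod_{uv\in E}w(\theta_u-\theta_v),\qquad w=\exp\Big(\beta\sum_{a\in\Lambda}J_a\chi_a\Big),\qquad\theta\in\Gamma^V, \tag{1.1}
$$

where $J_{-a}=J_a\ge0$ and $J_0=0$. Passing to a quotient of $\Gamma$ if necessary, we assume that the support $\Sigma$ of $J$ generates $\Lambda$. The standard examples are:

- the Ising model, $\Lambda=\mathbb Z_2$;
- the Potts models, with $J$ constant on $\Lambda\setminus\{0\}$;
- the clock models, $\Lambda=\mathbb Z_q$ and $\Sigma=\{\pm1\}$;
- the Ashkin–Teller model, $\Lambda=\mathbb Z_2^2$, with edge interaction $J_1\sigma_u\sigma_v+J_2\sigma'_u\sigma'_v+U\sigma_u\sigma_v\sigma'_u\sigma'_v$.

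The high temperature expansion turns (1.1) into a sum over $\Lambda$-valued flows. Its edge weights are nonnegative for all $\beta$ exactly when $J\ge0$. The worm process of Prokof'ev and Svistunov [18] samples flows by moving two defects through the graph, and versions of it are used for Potts and clock models [4, 9].

A process is *rapidly mixing* if its relaxation time $t_{\rm rel}$, the inverse absolute spectral gap, is at most polynomial in $|V|$. Our starting point is the following result.

**Theorem 1.1** (Collevecchio–Garoni–Hyndman–Tokarev [5]). *On a connected graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, the Ising worm process satisfies $t_{\rm rel}\le4\Delta mn^4$ for every $\beta>0$. Its stationary probability of having no defects is at least $1/n$.*

The method of [5] has since been applied to random-cluster dynamics [14], long-distance correlations [12] and decoding [21], and faster Ising samplers are now known [7]. All of this work concerns the group $\mathbb Z_2$. We ask how far Theorem 1.1 extends within the class (1.1).

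The closest negative results are for the Potts model with $q\ge3$. Its first-order transition makes the Swendsen–Wang process slow on the complete graph [13], and makes the partition function #BIS-hard to approximate [8, 11]. Huijben, Patel and Regts [15] studied a chain on Potts flows which updates cycles from a fixed generating set and has no defects. They showed by planar duality that it can be slow on grids. For clock models with $q\ge5$, and for the Ashkin–Teller model with small $U$, mean-field theory predicts a continuous transition, so the Potts mechanism is not directly available. We know of no earlier superpolynomial lower bound for the worm process of these models.

We settle the question for all abelian ferromagnets. The main step shows that any positive correlation between the energies of two spin components can be amplified, by a finite graph, until it causes a first-order transition. The idea comes from the physics of fluctuation-induced first-order transitions [1, 19], and the map which drives the amplification is the one-loop renormalization map of [3]. We obtain that map from the Curie–Weiss limit of Simon and Griffiths [20] and Ellis and Newman [6]. A compactness argument then removes the need to control its iterates.

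### 1.1 Outline

Section 2 defines the worm process and describes the edge weights that graphs can simulate. Section 3 deduces our theorems from the existence of a *barrier*. Section 4 gives two constructions of barriers, and Section 5 derives identities which hold in every model without one. Section 6 uses these identities to classify such models.

### 1.2 Preliminaries

We keep the notation $n,m,\Delta$ of Theorem 1.1, and orient each edge arbitrarily. For a *configuration* $\phi\in\Lambda^E$, let $\partial\phi(v)$ be the outflow minus the inflow at $v$. Vertices with $\partial\phi(v)\ne0$ are *defects*, and $\phi$ is a *flow* if it has none. For $\rho\in\Lambda^V$, let $\|\rho\|$ be the size of its support. Set

$$
x(a)=\frac{\sum_\theta w(\theta)\chi_a(\theta)}{\sum_\theta w(\theta)},\qquad\lambda(\phi)=\prod_{e\in E}x(\phi_e),
$$

and regard $\lambda$ as a measure on configurations. Since $w>0$ and $\Sigma$ generates $\Lambda$, we have $0<x(a)<1$ for $a\ne0$.

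Let $t_{\rm mix}$ be the time needed to reach total variation distance $1/4$ from the worst initial state. For a chain $P$ with stationary law $\pi$, and a set $B$ with $0<\pi(B)\le1/2$, put $\Phi(B)=\sum_{\phi\in B}\pi(\phi)P(\phi,B^c)/\pi(B)$. The bottleneck inequalities [17, Chapters 7 and 13] state that

$$
t_{\rm mix}\ge\frac1{4\Phi(B)},\qquad\text{and, if $P$ is reversible,}\qquad t_{\rm rel}\ge\frac1{2\Phi(B)}. \tag{1.2}
$$

### 1.3 Statement of Main Results

Call the model *decomposable* if

$$
\Sigma=\{\pm g_1,\dots,\pm g_r\},\qquad\Lambda=\langle g_1\rangle\oplus\dots\oplus\langle g_r\rangle,
$$

with each $g_i$ of order 2 or 4. If every order is 2, the model consists of $r$ independent Ising models, and we call it an *Ising product*.

**Theorem 1.2.** *Fix an abelian ferromagnet and $0<\beta<\infty$, and consider the worm process of Section 2.2.*

*(i) For an Ising product with $r$ factors, $t_{\rm rel}\le20r^2\Delta mn^5$ on every connected graph.*

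*(ii) For every other model, there are $c>0$ and arbitrarily large connected simple graphs of bounded degree on which $t_{\rm rel}\ge e^{cn}$ and $t_{\rm mix}\ge e^{cn}$.*

A factor of order 4 becomes two independent Ising models after relabelling its spins, so its slowness is due to the choice of group. For models that are not decomposable, the obstruction survives any local change of the dynamics.

Call a Markov chain *$\varepsilon$-local* if each step changes at most $\varepsilon n$ edges, and its stationary law is proportional to $\psi(\partial\phi)\lambda(\phi)$, where

$$
0\le\psi(\rho)\le e^{\varepsilon n}\psi(0),\qquad\psi(\rho)=0\ \text{ if }\|\rho\|>\varepsilon n .
$$

Reversibility is not required.

**Theorem 1.3.** *Fix an abelian ferromagnet which is not decomposable, and $0<\beta<\infty$. There are $c,\varepsilon>0$ and arbitrarily large connected simple graphs of bounded degree on which every $\varepsilon$-local chain has $t_{\rm mix}\ge e^{cn}$. Every reversible such chain also has $t_{\rm rel}\ge e^{cn}$.*

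For example, the Ashkin–Teller worm process with $J_1,J_2>0$ is rapidly mixing on all graphs when $U=0$, and for no $U>0$.

**Remark 1.4.** The graphs, their degree bound and the constants depend on the model and on $\beta$, and we do not estimate them. The lower bounds concern worst-case graphs and initial states. We make no claim about lattices, or about the start from the zero flow.

## 2 Flows, the worm process and attainable weights

### 2.1 High temperature expansions

A *weight* is a nonnegative function of the form $y(a)=\sum_\theta\mu(\theta)\chi_a(\theta)$, where $\mu$ is a probability measure on $\Gamma$. We call $\mu$ the *law* of $y$. Both are symmetric, and $\sum_ay(a)\chi_a=|\Gamma|\mu$.

A *network* is a finite multigraph, with loops allowed, carrying a weight $y_e$ on each edge. For a network we set $\lambda(\phi)=\prod_ey_e(\phi_e)$ and $Z(\rho)=\lambda(\partial\phi=\rho)$. Write $\chi_\rho(\theta)=\prod_v\chi_{\rho(v)}(\theta_v)$. Orthogonality of characters gives

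$$
Z(\rho)=|\Gamma|^{-|V|}\sum_{\theta\in\Gamma^V}\overline{\chi_\rho(\theta)}\prod_{e=uv}\sum_{a\in\Lambda}y_e(a)\chi_a(\theta_u-\theta_v), \tag{2.1}
$$

an identity which holds for arbitrary functions $y_e$. Under the spin measure proportional to $\prod_e\mu_e(\theta_u-\theta_v)$, it follows that

$$
\mathbb E\chi_\rho=Z(\rho)/Z(0)\in[0,1]. \tag{2.2}
$$

The *effective weight* between vertices $u$ and $v$ is $a\mapsto\mathbb E\chi_a(\theta_u-\theta_v)$. It is a weight, and depends continuously on the $y_e$. Weights multiply in series, and laws multiply in parallel, up to normalization.

### 2.2 Worm process

The states are the flows, together with the configurations satisfying $\partial\phi=a(\delta_u-\delta_v)$ for some $a\in\Sigma$ and $u\ne v$. The stationary law $\pi$ is proportional to $n\lambda$ on flows and to $2\lambda$ on the other states. A proposal is made as follows.

- Pick $u$ uniformly from the defects, or from $V$ if there are none.
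- Pick a neighbour $v$ of $u$, and an element $a\in\Sigma$, uniformly.
- Send an extra amount $a$ along the edge from $u$ to $v$.

Proposals which leave the state space are rejected. The others are subject to the Metropolis–Hastings rule, and the chain is made lazy. It is irreducible on connected graphs, because an open worm can always be closed, and a worm can carry any $a\in\Sigma$ around any cycle. For $\Lambda=\mathbb Z_2$ this is the process of [5].

### 2.3 Attainable weights

A *gadget* is a connected simple graph with two distinct non-adjacent terminals, and with weight $x$ on every edge. Its effective weight between the terminals is strictly positive. Let $\mathcal Y$ be the closure of the set of these effective weights.

**Lemma 2.1.** *The set $\mathcal Y$ contains $\mathbf 1_{\{0\}}$, $\mathbf 1_\Lambda$, $x$, and every effective weight of a network with weights in $\mathcal Y$.*

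*Proof.* Long paths give $\mathbf 1_{\{0\}}$. The law of $x^2$ has its unique maximum at $0$, so many paths of length two in parallel give $\mathbf 1_\Lambda$ in the limit. Putting one edge in series with these gadgets gives $x$. For the last claim, delete the loops, connect the network using edges of weight $\mathbf 1_{\{0\}}$, and replace each edge by an approximating gadget. ∎

Ginibre's inequality [10] states that, under (1.1), any two characters of $\Gamma^V$ satisfy

$$
\operatorname{Cov}(\operatorname{Re}\chi_\rho,\operatorname{Re}\chi_{\rho'})\ge0. \tag{2.3}
$$

By the same approximation, (2.3) holds in every network with weights in $\mathcal Y$.

For the rest of the paper, fix a subgroup $\Lambda'$ which is maximal among the proper subgroups with $\mathbf 1_{\Lambda'}\in\mathcal Y$. Put $\bar\Lambda=\Lambda/\Lambda'$, and let $\Gamma'\subseteq\Gamma$ be the annihilator of $\Lambda'$, which is dual to $\bar\Lambda$.

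An edge of weight $\mathbf 1_{\Lambda'}$ is a *tie*. Its only effect is to force the spins at its ends into the same coset of $\Gamma'$. A weight is *periodic* if its law is supported on $\Gamma'$, and we then view it as a function on $\bar\Lambda$.

The next lemma uses stretching and thickening of edges, in the manner of [16].

**Lemma 2.2.** *There is a symmetric generating set $S\subseteq\bar\Lambda\setminus\{0\}$ of $\bar\Lambda$ with the following properties.*

*(a) For each $t>0$, the periodic weight $p_t$ with law proportional to $\exp(t\sum_{a\in S}\chi_a)$ on $\Gamma'$ belongs to $\mathcal Y$.*

*(b) Every periodic weight in $\mathcal Y$ is constant on $S$.*

*Proof.* Suppose that $y\in\mathcal Y$ is periodic, and that its maximum $\eta$ on $\bar\Lambda\setminus\{0\}$ lies in $(0,1)$. Place $\lceil t\eta^{-\ell}\rceil$ copies of $y^\ell$ in parallel. The resulting law on $\Gamma'$ is proportional to

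$$
\Big(1+\sum_{a\ne0}y(a)^\ell\chi_a\Big)^{\lceil t\eta^{-\ell}\rceil}.
$$

Letting $\ell\to\infty$ shows that the set of nonzero maximizers of $y$ satisfies (a). One such $y$ is obtained from $x$ in parallel with a tie. We may therefore choose a minimal nonempty symmetric set $S$ satisfying (a).

For $a\ne0$,

$$
p_t(a)=t\,\mathbf 1_S(a)+O(t^2)\qquad(t\to0). \tag{2.4}
$$

If a periodic $y\in\mathcal Y$ were not constant on $S$, then for small $t$ the nonzero maximizers of $yp_t$ would form a proper subset of $S$. This contradicts minimality, so (b) holds.

As $t\to\infty$, the weight $p_t$ tends to the indicator of the preimage of $\langle S\rangle$ in $\Lambda$. By maximality of $\Lambda'$, that preimage is all of $\Lambda$. ∎

We fix such a set $S$ from now on.

## 3 Proof of Torpid Mixing

The model *has a barrier* if there are constants $c,\varepsilon,C>0$ and a finite set $\mathcal Y_0\subset\mathcal Y$ with the following property. For all large $N$, there is a network with weights in $\mathcal Y_0$ and at most $CN$ vertices and edges, and a function $L:\Lambda^E\to\mathbb R$, such that:

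- changing one edge value changes $L$ by at most 1;
- the number $Z_*=\min\{\lambda(\partial\phi=0,\,L<-\varepsilon N),\ \lambda(\partial\phi=0,\,L>\varepsilon N)\}$ is positive;
- whenever $\|\rho\|\le\varepsilon N$,

$$
\lambda(\partial\phi=\rho,\ |L|\le\varepsilon N)\le e^{-cN}Z_*. \tag{3.1}
$$

These conditions remain true when $\varepsilon$ is decreased. Note also that, for any $\delta>0$, the number of $\rho$ with $\|\rho\|\le\varepsilon N$ is at most $e^{\delta N}$ once $\varepsilon$ is small enough.

**Proposition 3.1.** *An abelian ferromagnet which has no barrier at some $\beta$ is decomposable.*

The proof occupies Sections 4–6. We first derive the main theorems from it, using the following lemma.

**Lemma 3.2.** *A model with a barrier has one in which the networks are connected simple graphs of bounded degree, with weight $x$ on every edge.*

*Proof.* We modify the networks in three steps, adjusting the constants after each.

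*Bounding the degree.* Connect the network using edges of weight $\mathbf 1_{\{0\}}$. Then replace each vertex by a path of edges of weight $\mathbf 1_\Lambda$, with one path vertex for each incident edge end. The result is loopless and has maximum degree at most 3. Let $L$ ignore the new edges.

Configurations with a given boundary $\rho'$ are in weight-preserving bijection with configurations of the unsplit network with boundary $\rho$, where $\rho$ is obtained by summing $\rho'$ over each path. Since $\|\rho\|\le\|\rho'\|$, the bound (3.1) persists.

*Perturbing the weights.* Replace each of the finitely many weights $y$ by the effective weight $y'$ of a gadget, with $|y'-y|\le\delta$. Let $\lambda'$ be the new measure, and let $y_*$ be the least positive value of the old weights. Then $Z_*\ge y_*^{CN}$, and the new value of $Z_*$ is at least $(1-\delta/y_*)^{CN}Z_*$. Also

$$
\lambda'(\phi)\le\sum_{F\subseteq E}\delta^{|F|}\lambda(\phi^F),
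$$

where $\phi^F$ is $\phi$ with its values on $F$ reset to zero.

Suppose that $\partial\phi=\rho$, and that $\|\rho\|$, $|L(\phi)|$ and $|F|$ are all at most $\varepsilon N/3$. Then $|L(\phi^F)|\le\varepsilon N$ and $\|\partial\phi^F\|\le\varepsilon N$. Moreover, $\partial\phi^F$ is determined by $\rho$ and $\phi|_F$. Using (3.1) for these sets $F$, and a trivial bound for larger ones, we get

$$
\lambda'(\partial\phi=\rho,\ |L|\le\varepsilon N/3)\le(1+\delta|\Lambda|)^{CN}e^{-cN}Z_*+\delta^{\varepsilon N/3}(2|\Lambda|)^{CN}.
$$

For small $\delta$ this is a barrier with constants $c/2$ and $\varepsilon/3$.

*Inserting the gadgets.* Replace each edge $e$ by its gadget $H_e$. Given a configuration $\phi'$ on the resulting graph, let $\phi_e$ be the total amount leaving the initial terminal into $H_e$, and put $L(\phi')=L(\phi)$. Changing one value of $\phi'$ changes at most one value of $\phi$.

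If $\partial\phi'=\rho'$, then $\partial\phi$ is obtained from $\rho'$ by moving the interior charges of each gadget to its final terminal. In particular $\|\partial\phi\|\le\|\rho'\|$. For fixed $\phi$ and $\rho'$, the sum over $\phi'$ factorizes over the gadgets. By (2.2), the factor of $H_e$ equals $Z_{H_e}(0)y'_e(\phi_e)$ if $H_e$ has no interior defect, and is at most $Z_{H_e}(0)$ otherwise.

After cancelling $\prod_eZ_{H_e}(0)$, the bound (3.1) therefore worsens by a factor of at most $(\min y')^{-\varepsilon N}$. Decreasing $\varepsilon$ absorbs this factor. ∎

*Proof of Theorem 1.3.* Take the graphs given by Proposition 3.1 and Lemma 3.2. They have $n\le CN$. They also have more than $2\varepsilon N$ edges, since $L$ varies by more than this amount, so $n\to\infty$.

Consider an $\varepsilon'$-local chain, with $\varepsilon'$ small. Summing (3.1) over $\rho$ gives

$$
\pi(|L|\le\varepsilon N)\le e^{-cN/2}\pi(B),
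$$

where $B$ is the less likely of the sets $\{L<-\varepsilon N\}$ and $\{L>\varepsilon N\}$. A step which leaves $B$ lands in $\{|L|\le\varepsilon N\}$. Stationarity then gives $\Phi(B)\le e^{-cN/2}$, and (1.2) applies. ∎

*Proof of Theorem 1.2.* (i) A state is an $r$-tuple of subgraphs, of which at most one is not even. Define a *block* by fixing even subgraphs in all coordinates but one. Each block is a copy of the Ising worm space, with the same conditional stationary law, and with off-diagonal transition probabilities divided by $r$. Each nontrivial transition lies in exactly one block. Writing $\mathcal E$ for the Dirichlet form, Theorem 1.1 gives

$$
T:=\sum_B\pi(B)\operatorname{Var}_B(f)\le4r\Delta mn^4\,\mathcal E(f).
$$

It also gives $\pi(B)\le n\pi(B_0)$, where $B_0$ is the set of flows in the block $B$.

Normalize $f$ to have mean zero on flows. On flows $\pi$ is proportional to a product measure, so the Efron–Stein inequality yields

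$$
\sum_{\text{flows}}\pi f^2\le\sum_B\pi(B_0)\operatorname{Var}_{B_0}(f)\le T .
$$

Let $f_B$ be the mean of $f$ on $B$. Each flow lies in $r$ blocks, and $f_B^2\le2f^2+2(f-f_B)^2$, so $\sum_B\pi(B_0)f_B^2\le2(r+1)T$. Hence

$$
\operatorname{Var}_\pi(f)\le T+\sum_B\pi(B)f_B^2\le5rnT .
$$

Since the chain is lazy, this proves (i).

(ii) The worm process is $\varepsilon$-local for large $n$. By Theorem 1.3, it remains to treat a decomposable model with a generator $g$ of order 4. Parametrize the fourth roots of unity by

$$
\chi_g=\tfrac12(\sigma+\sigma')+\tfrac{\mathrm i}2(\sigma-\sigma'),\qquad\chi_{2g}=\sigma\sigma',\qquad\sigma,\sigma'\in\{\pm1\}. \tag{3.2}
$$

This shows that $x(\pm g)=\xi$ and $x(2g)=\xi^2$, with $\xi=\tanh(\beta J_g)$.

Join two vertices by three disjoint paths of length $3k$, and let $\phi_0$ send $g$ along each. This is a worm state, because $3g=-g$. While the two defects are not adjacent, each can only advance along a path, turning $g$ into $2g$, or retreat.

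Let $B$ be the set of states in which each defect has advanced at most $k$ steps. A state with advances $i$ and $j$ has probability $\xi^{i+j}\pi(\phi_0)$, and $B$ can be left only when $i=k$ or $j=k$. Thus $\Phi(B)\le6(3k+1)\xi^k$. Comparison with the zero flow gives $\pi(B)\le(3k+1)^2\xi^{9k}$, which is less than $1/2$ for large $k$. Now apply (1.2). ∎

## 4 Two constructions of barriers

### 4.1 Locally optimal flows

The first construction produces a flow which outweighs all configurations with few defects at a small linear distance from it.

**Lemma 4.1.** *Let $y\in\mathcal Y$ be periodic and let $a\in\bar\Lambda\setminus\{0\}$. If $y(a+b)y(a-b)<y(a)^2$ for all $b\in\bar\Lambda\setminus\{0\}$, then the model has a barrier.*

*Proof.* Choose $\gamma\in(0,1)$ with $y(a+b)y(a-b)\le\gamma y(a)^2$ for all $b\ne0$. Then choose $\eta\in(0,1/5)$ with $\gamma^{1-5\eta}y(a)^{-10\eta}\le\gamma^{1/2}$.

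Put $q=|\Lambda|$, and take the union of $q$ independent uniform perfect matchings between two sets of $N$ vertices. The probability that some $k\le N$ vertices span more than $(1+\eta)k$ edges is at most

$$
(2eN/k)^k\,2^{qk}\,(k/N)^{(1+\eta)k}=\big(2^{q+1}e\,(k/N)^\eta\big)^k .
$$

For a small constant $\alpha<1/6$, the sum of this bound over $1\le k\le6\alpha N$ is less than 1. Fix an outcome with no such set of size at most $6\alpha N$.

Orient the edges from left to right, and give them weight $y^s$, where $s$ is a large integer. Assigning a fixed representative of $a$ to every edge defines a flow $\phi_0$. Let $F(\phi)$ be the set of edges whose value is not in the coset $a$. Put $L=|F|-2\alpha N$ and $\varepsilon=\eta\alpha$.

Suppose that $|L(\phi)|\le\varepsilon N$ and $\|\partial\phi\|\le\varepsilon N$. Then $\alpha N\le|F|\le3\alpha N$. Hence $F$ touches at least $(1-\eta)|F|$ vertices, and there are at most $\eta|F|$ defects.

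The sum of $\deg_F-2$ over the touched vertices is at most $2\eta|F|$. Every vertex of $F$-degree one is a defect, so at most $3\eta|F|$ vertices have $F$-degree three or more. It follows that at least $(1-5\eta)|F|$ vertices have $F$-degree two and are not defects. At such a vertex the two edges of $F$ carry $a+b$ and $a-b$, for some $b\ne0$. At most $10\eta|F|$ ends of edges of $F$ lie elsewhere. Multiplying over all edge ends gives

$$
\Big(\frac{\lambda(\phi)}{\lambda(\phi_0)}\Big)^2\le\big(\gamma^{1-5\eta}y(a)^{-10\eta}\big)^{s|F|}\le\gamma^{s\alpha N/2}.
$$

There are only $q^{qN}$ configurations. For large $s$, the total weight of those just considered is therefore at most $e^{-N}\lambda(\phi_0)$. Finally, $L(\phi_0)<-\varepsilon N$, while the zero flow has weight 1 and $L>\varepsilon N$. So $Z_*\ge\lambda(\phi_0)>0$. ∎

### 4.2 First-order transitions

A *cell* is a network with weights in $\mathcal Y$, together with distinct terminals $v_{ij}$, where $1\le i\le k$ and $j\in\{1,2\}$. We call $j$ the *layer*. We impose two requirements.

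- The terminals are joined by a path of ties. Their spins then lie in one coset of $\Gamma'$, and we condition this coset to be $\Gamma'$.
- The law of the terminal spins is invariant under exchanging the layers, and under adding an element of $\Gamma'$ to all the spins of one layer.

The conditioning does not affect functions which are invariant under a global shift of the spins.

Let $I=(S\times\{0\})\cup(\{0\}\times S)\subset\bar\Lambda^2$. The *magnetization* of the cell is the vector

$$
X_a=\frac1k\sum_{i=1}^k\chi_a(\theta_{v_{i1}},\theta_{v_{i2}}),\qquad a\in I .
$$

It lies in the real Euclidean space $\mathbb V=\{z\in\mathbb C^I:z_{-a}=\bar z_a\}$, with inner product $z\cdot z'=\sum_az_a\bar z'_a$. It has three properties.

**(M1)** A moment $\mathbb E(X_{a_1}\cdots X_{a_\ell})$ is nonnegative, and vanishes unless $\sum_ia_i=0$. The vanishing follows from the shift invariance of the layers. When the sum is zero, choose representatives in $\Lambda$ which sum to zero, and apply (2.2).

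**(M2)** $\operatorname{Cov}(|X_a|^2,|X_b|^2)\ge0$. This follows from (2.3).

**(M3)** There is $s>0$ such that $\mathbb E(z\cdot X)^2=s^2|z|^2$ for all $z\in\mathbb V$. Indeed, $\mathbb E|X_a|^2$ is an average of effective weights between terminals of one layer, and these weights are periodic. By Lemmas 2.1 and 2.2(b), and the symmetry between layers, it does not depend on $a$.

The next lemma turns a first-order transition of a mean-field system of cells into a barrier on a sparse random graph. For a transfer of such transitions to lattices, see [2].

**Lemma 4.2.** *If some cell satisfies $\log\mathbb Ee^{z\cdot X}>s^2|z|^2/2$ for some $z\in\mathbb V$, then the model has a barrier.*

*Proof.* Choose $\gamma>0$ and $q>1$ such that $2q\gamma s^2<1$ and

$$
3c_0:=\log\mathbb Ee^{z\cdot X}-\frac{|z|^2}{4\gamma}>0 .
$$

Take $N$ copies of the cell, and connect their terminal sets by $N-1$ ties. Let $\mathbb E_0$ refer to the spin measure of this network. Conditioned on the terminals lying in $\Gamma'$, the $N$ magnetizations are independent. Let $\bar X$ be their average.

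Now add $DN$ independent random *links* of weight $p_t$, where $D$ is a large integer and $t=2\gamma/D$. Each link picks a uniform layer, and then two independent uniform terminals in that layer. Let $\ell(\phi)$ be the number of links with $\phi_e\notin\Lambda'$.

Because of the ties, the factor of a link $e=uv$ in (2.1) is $|\Lambda'|(1+R_e)$, where

$$
R_e=\sum_{a\in\bar\Lambda\setminus\{0\}}p_t(a)\chi_a(\theta_u-\theta_v).
$$

The term 1 comes from the values $\phi_e\in\Lambda'$. Hence $Z_0=\lambda(\partial\phi=0,\ \ell=0)$ does not depend on the positions of the links, and

$$
\frac{\lambda(\partial\phi=\rho,\ \ell=j)}{Z_0}=\mathbb E_0\Big[\overline{\chi_\rho}\sum_{|F|=j}\ \prod_{e\in F}R_e\Big], \tag{4.1}
$$

where $F$ runs over sets of links.

Let $W(\theta)$ be the average of $R_e$ over the position of $e$. It is a sum of squared moduli with nonnegative coefficients. Thus $W\ge0$, and by (2.4),

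$$
DW=\gamma|\bar X|^2+O(1/D). \tag{4.2}
$$

In particular $DW\le C$, for a constant $C\ge1$ independent of $D$ and $N$. The average of (4.1) over the links is at most $\mathbb E_0(DNW)^j/j!$.

*Upper bound for small $\ell$.* By (M3), the Legendre transform of $\log\mathbb Ee^{z\cdot X}$ is at least $q\gamma|\xi|^2$ on some ball $|\xi|\le\delta$. Convexity and Chernoff's bound give

$$
\mathbb P_0(\bar X=\xi)\le\exp\big(-Nq\gamma\min(|\xi|,\delta)^2\big).
$$

Moreover, $\bar X$ takes only polynomially many values.

Let $j\le3\alpha N$, with $\alpha<1/3$. On the event $|\bar X|\le\delta$ we use $u^j/j!\le q^{-j}e^{qu}$ with $u=DNW$. On its complement we use $DW\le C$. This gives

$$
\frac{\mathbb E_0(DNW)^j}{j!}\le N^{O(1)}\Big[q^{-j}e^{O(N/D)}+\Big(\frac{Ce}{3\alpha}\Big)^{3\alpha N}e^{-q\gamma\delta^2N}\Big].
$$

Fix $\alpha$, independently of $D$, so small that the second term in the bracket is at most $q^{-3\alpha N}$. Put $c=\min\{c_0,\frac14\alpha\log q\}$. Take $D$ large and $\varepsilon\le\alpha$ small. Markov's inequality and a union bound show that, with probability tending to one,

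$$
\lambda(\partial\phi=\rho,\ \ell=j)\le q^{-j}e^{cN}Z_0\qquad\text{for all }j\le3\alpha N\text{ and }\|\rho\|\le\varepsilon N. \tag{4.3}
$$

*Lower bound for the total weight.* We have $Z(0)/Z_0=\mathbb E_0\prod_e(1+R_e)$. Let $\mathbb E_z$ refer to the conditioned spin measure tilted by $e^{Nz\cdot\bar X}$, and put $\xi=\mathbb E_z\bar X$. Jensen's inequality gives

$$
\log\frac{Z(0)}{Z_0}\ge N\big(\log\mathbb Ee^{z\cdot X}-z\cdot\xi\big)+\sum_e\mathbb E_z\log(1+R_e).
$$

The summands are independent and bounded. By (4.2), each has mean at least $\gamma|\xi|^2/D-O(D^{-2})$. Since $\gamma|\xi|^2-z\cdot\xi\ge-|z|^2/(4\gamma)$, Chebyshev's inequality shows that, for large $D$ and with probability tending to one,

$$
Z(0)\ge e^{2c_0N}Z_0. \tag{4.4}
$$

Fix links satisfying (4.3) and (4.4), and put $L=\ell-2\alpha N$. The flows with $\ell\le3\alpha N$ have total weight $O(e^{cN})Z_0$, so those with $\ell>3\alpha N$ have weight at least $Z_0$. Hence $Z_*\ge Z_0$. By (4.3), the left side of (3.1) is $O(e^{-3cN})Z_0$. ∎

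## 5 Renormalization of the fourth cumulant

Throughout this section we assume that the model has no barrier. By Lemma 4.2, every cell then satisfies

$$
\log\mathbb Ee^{z\cdot X}\le s^2|z|^2/2\qquad\text{for all }z\in\mathbb V. \tag{5.1}
$$

Expanding at $z=0$ shows that the third moments of $X$ vanish, and that the fourth cumulant

$$
\kappa(z)=\mathbb E(z\cdot X)^4-3s^4|z|^4
$$

is nonpositive.

Let $\kappa_{abcd}$ be the joint cumulant of $X_a,X_b,X_c,X_d$, so that $\kappa(z)=\sum\kappa_{abcd}\bar z_a\bar z_b\bar z_c\bar z_d$. For $a,b\in I$ with $b\ne\pm a$, set

$$
d_a=-\kappa_{a,a,-a,-a},\qquad h_a=\kappa_{aaaa},\qquad K_{ab}=\kappa_{a,-a,b,-b}=\operatorname{Cov}(|X_a|^2,|X_b|^2).
$$

**Proposition 5.1.** *If the model has no barrier, then every cell has $K_{ab}=0$ for all $b\ne\pm a$, and $h_a\le d_a$ for all $a$ of order 4.*

Let $\mathcal K$ be the closure of the set of positive multiples of fourth cumulants of cells. We also write $\kappa$ for the associated symmetric four-linear form. Using the Hilbert–Schmidt norm, define

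$$
\dot\kappa(z)=3\|\kappa(z,z,\cdot,\cdot)\|^2 .
$$

The proposition will follow from the fact that $\mathcal K$ contains a curve leaving each of its points $\kappa$ in the direction $\dot\kappa$.

**Lemma 5.2.** *If $\kappa\in\mathcal K$, then $\mathcal K$ contains forms $\kappa+\delta\dot\kappa+O(\delta^2)$ as $\delta\downarrow0$. Moreover, every nonzero element of $\mathcal K$ is negative definite.*

*Proof.* Let $\nu_\kappa$ be the probability measure on $\mathbb V$ with density proportional to $\exp(-|\zeta|^2/2+\kappa(\zeta)/24)$. Let $\mathcal G$ denote an independent standard Gaussian vector in $\mathbb V$.

We first show that, for $\kappa\in\mathcal K$, the measure $\nu_\kappa$ has scalar covariance and its fourth cumulant lies in $\mathcal K$. All elements of $\mathcal K$ are nonpositive. By dominated convergence, it therefore suffices to treat $\kappa=A^{-2}\kappa_Y$, where $A>0$ and $\kappa_Y$ is the fourth cumulant of $Y=X/s$ for some cell.

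Tie together $N$ copies of this cell, and join every two terminals of the same layer by an edge of weight $p_t$. The result is a cell, whose magnetization is a multiple of the average $\bar Y$ over the copies. The new edges tilt the product measure by the exponential of a multiple of $t|\bar Y|^2$. Choose $t$ so that the tilt is $\exp(\omega N|\bar Y|^2/2)$, where $1/\omega=1+AN^{-1/2}$.

Completing the square shows that $\zeta=N^{1/4}\big(\omega\bar Y+\sqrt{\omega/N}\,\mathcal G\big)$ has density proportional to

$$
\exp\Big(-\frac A2|\zeta|^2+N\Big[\log\mathbb Ee^{N^{-1/4}\zeta\cdot Y}-\frac{|\zeta|^2}{2\sqrt N}\Big]\Big).
$$

The second term in the exponent is nonpositive by (5.1), and tends to $\kappa_Y(\zeta)/24$. Hence the moments of $\sqrt A\,\zeta$ converge to those of $\nu_\kappa$. For each $N$, the covariance of $\zeta$ is scalar by (M3). Its fourth cumulant is a positive multiple of that of the new cell. This proves the claim.

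We apply the claim to $\delta\kappa$. Up to an additive constant, the cumulant generating function of $\nu_{\delta\kappa}$ is

$$
\frac{|z|^2}2+\log\mathbb Ee^{\delta\kappa(z+\mathcal G)/24}
=\frac{|z|^2}2+\frac\delta{24}\mathbb E\kappa(z+\mathcal G)+\frac{\delta^2}{2\cdot24^2}\operatorname{Var}\kappa(z+\mathcal G)+O(\delta^3).
$$

Since $\kappa\le0$, the moments of $\nu_{\delta\kappa}$ are smooth in $\delta\ge0$, so this expansion holds for each Taylor coefficient in $z$.

We have $\mathbb E\kappa(z+\mathcal G)=\kappa(z)+6\operatorname{tr}\kappa(z,z,\cdot,\cdot)+\text{const}$. The covariance is scalar for all $\delta$, and so

$$
\operatorname{tr}\kappa(z,z,\cdot,\cdot)=\tau|z|^2 \tag{5.2}
$$

for some $\tau$.

For a polynomial $f$, the Hermite expansion gives $\operatorname{Var}f(\mathcal G)=\sum_{j\ge1}\|\mathbb E\nabla^jf(\mathcal G)\|^2/j!$. For $f=\kappa(z+\cdot)$, the terms $j=1,2$ are

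$$
\|4\kappa(z,z,z,\cdot)+12\tau z\|^2\qquad\text{and}\qquad72\,\|\kappa(z,z,\cdot,\cdot)+\tau\,\mathrm{Id}\|^2 .
$$

The remaining terms have degree at most two in $z$. The quartic part of the variance is thus $96\tau\kappa+24\dot\kappa$, and the fourth cumulant of $\nu_{\delta\kappa}$ is

$$
(\delta+2\tau\delta^2)\kappa+\tfrac12\delta^2\dot\kappa+O(\delta^3).
$$

Dividing by $\delta+2\tau\delta^2$, and replacing $\delta$ by $2\delta$, gives the first assertion.

Finally, suppose that $\kappa(z)=0$ for some $z\ne0$. The first assertion forces $\dot\kappa(z)\le0$, so $\kappa(z,z,\cdot,\cdot)=0$. Then $\tau=0$ by (5.2), and $\mathbb E\kappa(\mathcal G)=3\tau\dim\mathbb V=0$. Since $\kappa\le0$, we conclude that $\kappa=0$. ∎

*Proof of Proposition 5.1.* By (M1), the entries $\kappa_{abcd}$ are real, are unchanged when all indices are negated, and vanish unless the indices sum to zero. If no two indices sum to zero, the entry is a moment, and so is nonnegative. By (M2), $K_{ab}\ge0$. The only entries which can be negative are therefore the $-d_a$. These statements pass to all of $\mathcal K$.

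For nonzero $\kappa\in\mathcal K$ we have $d_a>0$. To see this, apply negative definiteness to vectors supported on $\{\pm a\}$, averaging over the phase of $z_a$ when $a\ne-a$. Thus $K_{ab}^2/(d_ad_b)$ and $h_a/d_a$ are continuous and scale invariant on $\mathcal K\setminus\{0\}$. By compactness, each attains its maximum there. We show that the direction $\dot\kappa$ increases these ratios whenever the proposition fails.

In coordinates,

$$
\dot\kappa_{abcd}=P_{ab|cd}+P_{ac|bd}+P_{ad|bc},\qquad P_{ab|cd}=\sum_{i,j\in I}\kappa_{abij}\,\kappa_{c,d,-i,-j}.
$$

In particular, $P_{a,b|-a,-b}=\sum_{i,j}\kappa_{abij}^2$ is a sum of squares. Let $n_a=|\{a,-a\}|$. Discarding nonnegative terms, we obtain

$$
\dot d_a\le-(2n_a+1)d_a^2,\qquad\dot K_{ab}\ge\sum_{i\in I}\kappa_{a,-a,i,-i}\,\kappa_{b,-b,i,-i}\ge-(n_ad_a+n_bd_b)K_{ab}.
$$

Where $K_{ab}>0$, the derivative of $\log(K_{ab}^2/(d_ad_b))$ in the direction $\dot\kappa$ is therefore at least $d_a+d_b>0$. By Lemma 5.2, such a point is not a maximizer. Hence the maximum is zero.

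If $a$ has order 4, we also keep the entry $h_a$, and find

$$
\dot d_a\le-5d_a^2-h_a^2,\qquad\dot h_a\ge-6d_ah_a .
$$

Where $h_a>d_a$, the derivative of $\log(h_a/d_a)$ is at least $(h_a^2-d_a^2)/d_a>0$. So the maximum of $h_a/d_a$ is at most 1. ∎

**Corollary 5.3.** *If the model has no barrier, then $S$ has no element of order 3. Moreover, for every periodic $y\in\mathcal Y$ with law $\mu$, and all $a,b\in S$ with $b\ne\pm a$,*

$$
2\operatorname{Cov}_\mu(\operatorname{Re}\chi_a,\operatorname{Re}\chi_b)=y(a+b)+y(a-b)-2y(a)y(b)=0. \tag{5.3}
$$

*For every $a\in S$ of order 4,*

$$
y(2a)\le y(a)^2. \tag{5.4}
$$

*Proof.* Identify $a\in S$ with $(a,0)\in I$. If $3a=0$, the cell with one terminal in each layer has $\mathbb EX_a^3=1$, whereas third moments must vanish.

Next, consider the cell with two terminals in each layer, joined by an edge of weight $y$. Then $2X_a=\chi_a(\theta)(1+\chi_a(\theta'))$, where $\theta$ is uniform on $\Gamma'$ and $\theta'$ is independent with law $\mu$. Since $2|X_a|^2=1+\operatorname{Re}\chi_a(\theta')$, the identity $K_{ab}=0$ is (5.3). For $a$ of order 4,

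$$
16h_a=2+8y(a)+6y(2a),\qquad16d_a=2+8y(a)+8y(a)^2-2y(2a),
$$

so $h_a\le d_a$ is (5.4). ∎

## 6 Classification of models without a barrier

*Proof of Proposition 3.1.* We use induction on $|\Lambda|$. Assume that the model has no barrier, and write $S=\{\pm a_1,\dots,\pm a_r\}$, with $a_i\ne\pm a_j$ for $i\ne j$. Steps 1–3 show that the model induced on $\bar\Lambda$ is decomposable. Step 4 shows that it splits off as an independent factor.

**Step 1: $\bar\Lambda=\bigoplus_i\langle a_i\rangle$.** Let $\tilde\Lambda$ be the external direct sum, and let $R$ be the kernel of the surjection $\tilde\Lambda\to\bar\Lambda$. Write $|g|$ for word length in the generators $\pm a_i$.

Let $\tilde p$ be the analogue of $p_t$ on $\tilde\Lambda$. It factorizes over the summands, and $\tilde p(g)\asymp t^{|g|}$ as $t\to0$. Expanding the exponential in the law of $p_t$ shows that, if $g$ has image $\bar g$, then

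$$
p_t(\bar g)=\frac{\sum_{f\in R}\tilde p(g+f)}{\sum_{f\in R}\tilde p(f)} .
$$

Suppose that $R\ne0$, and let $f$ be a shortest nonzero element of $R$, of length $k$. Each summand injects into $\bar\Lambda$, so $f$ has at least two nonzero coordinates. Hence there are generators $a,b$ from different summands with $|a+b-f|=k-2$.

The denominator above is $1+O(t^k)$. Also $p_t(a)=\tilde p(a)+O(t^{k-1})$, and likewise for $b$. Since $\tilde p(a\pm b)=\tilde p(a)\tilde p(b)$, it follows that

$$
p_t(a+b)+p_t(a-b)-2p_t(a)p_t(b)\ge\tilde p(a+b-f)-O(t^k).
$$

This is positive for small $t$, contrary to (5.3).

**Step 2: each $a_i$ has order 2 or 4.** Order 3 is excluded by Corollary 5.3. Suppose that $a\in S$ has order at least 5. By Step 1, $|2a|=2$, and $a+a$ is the only expression of $2a$ as a sum of two elements of $S$.

For $b\notin\{0,\pm a\}$ we therefore have $|a+b|+|a-b|\ge3$, so $p_t(a+b)p_t(a-b)=O(t^3)$. For $b=\pm a$, this product equals $p_t(2a)\sim t^2/2$. Since $p_t(a)^2\sim t^2$, Lemma 4.1 gives a barrier for small $t$, a contradiction.

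**Step 3: the image of $\Sigma\setminus\Lambda'$ in $\bar\Lambda$ is $S$.** For $b\in\bar\Lambda\setminus\{0\}$, put $\bar J_b=\beta\sum_{g\in b}J_g$. On $\Gamma'$, set

$$
\bar w=\frac w{w(0)}=\exp\sum_b\bar J_b(\operatorname{Re}\chi_b-1).
$$

Let $e_1,\dots,e_r$ be the basis of $\Gamma'$ dual to $a_1,\dots,a_r$. Placing $x$ in parallel with $p_t$ gives a periodic weight whose law is proportional to $u^{|\theta|}\bar w(\theta)$. Here $u=e^{-2t}$, and $|\theta|$ is word length in the $\pm e_i$.

Put $f_i=1-\operatorname{Re}\chi_{a_i}$, and let $i\ne j$. Whether the orders are 2 or 4, as $u\to0$ we have

$$
\mathbb Ef_i=2u\,\bar w(e_i)+O(u^2),\qquad\mathbb Ef_if_j=2u^2\big[\bar w(e_i+e_j)+\bar w(e_i-e_j)\big]+O(u^3).
$$

By (5.3) and the inequality of arithmetic and geometric means,

$$
1=\frac{\bar w(e_i+e_j)+\bar w(e_i-e_j)}{2\bar w(e_i)\bar w(e_j)}\ge\exp\sum_b\bar J_b\big(1-\operatorname{Re}\chi_b(e_i)\big)\big(1-\operatorname{Re}\chi_b(e_j)\big).
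$$

So every $b$ with $\bar J_b>0$ has just one nonzero coordinate, and $\bar w$ is a product over the coordinates.

Now let $y$ be $x$ in parallel with a tie, so that its law is proportional to $\bar w$. Let $a=a_i$ have order 4. In the variables (3.2), coordinate $i$ has law proportional to $\exp(\bar J_a(\sigma+\sigma')+\bar J_{2a}\sigma\sigma')$, and

$$
y(2a)-y(a)^2=\operatorname{Cov}(\sigma,\sigma').
$$

This is positive if $\bar J_{2a}>0$, so (5.4) forces $\bar J_{2a}=0$. Thus $\bar J$ vanishes outside $S$. It is positive on all of $S$, because $\Sigma$ generates $\Lambda$.

**Step 4: the coset $a_i$ contains exactly one element $g_i$ of $\Sigma$, and $g_i$ has the same order as $a_i$.** Build a cell from two paths $u_1z_1v_1$ and $u_2z_2v_2$, with edges of weight $x$. The terminals of layer $j$ are $u_j$ and $v_j$. Besides the ties between terminals, add a tie between $z_1$ and $z_2$. Shifting the three spins of one path by an element of $\Gamma'$ preserves the measure, so this is a cell.

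The spins at $z_1$ and $z_2$ lie in a common coset $\theta_0+\Gamma'$, and every coset has positive probability. Given the coset, the four differences $\theta_{z_j}-\theta_{u_j}$ and $\theta_{z_j}-\theta_{v_j}$ are independent, with law proportional to $w$ on that coset.

For $a\in S$, let $M_a(\theta_0)$ be the mean of $\chi_a(\theta)$ when $\theta\in\Gamma'$ has law proportional to $w(\theta_0+\theta)$. Given the coset, the two variables $\operatorname{Re}\chi_a(\theta_{u_j}-\theta_{v_j})$ are independent, each with mean $|M_a(\theta_0)|^2$. Their covariance is therefore the variance of $|M_a(\theta_0)|^2$. It vanishes by Proposition 5.1, applied to the indices $(a,0)$ and $(0,a)$. Hence

$$
|M_a(\theta_0)|=|M_a(0)|\qquad\text{for all }\theta_0\in\Gamma. \tag{6.1}
$$

By Step 3, as a function of $\theta\in\Gamma'$,

$$
w(\theta_0+\theta)\propto\exp\sum_{a\in S}H_a\chi_a(\theta),\qquad H_a=\beta\sum_{g\in a}J_g\chi_g(\theta_0).
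$$

This is a product over the coordinates. We have $|H_a|\le\bar J_a$, and $H_a=\bar J_a$ when $\theta_0=0$.

Suppose that $a$ has order 2. Then $H_a$ is real and $|M_a|=\tanh|H_a|$. By (6.1), $|H_a|=\bar J_a$ for every $\theta_0$. The characters $\chi_g$ with $g\in\Sigma\cap a$ must then coincide, so there is only one such $g$. Since $\Sigma\cap a$ is symmetric, $2g=0$.

Suppose that $a$ has order 4. The variables $\sigma,\sigma'$ of (3.2) are then independent, with fields $\operatorname{Re}H_a\mp\operatorname{Im}H_a$. The function $s\mapsto\tanh^2\sqrt s$ is strictly increasing and strictly concave, since its derivative $(\tanh\sqrt s/\sqrt s)\operatorname{sech}^2\sqrt s$ is positive and strictly decreasing. Therefore

$$
|M_a|^2=\tfrac12\sum_\pm\tanh^2(\operatorname{Re}H_a\pm\operatorname{Im}H_a)\le\tanh^2|H_a|\le\tanh^2\bar J_a=|M_a(0)|^2 .
$$

By (6.1), both inequalities are equalities for every $\theta_0$. The second again shows that $\Sigma\cap a$ consists of one element $g$. The first shows that $\chi_g(\theta_0)$ is always real or purely imaginary, so $4g=0$. This proves the claim of Step 4.

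**Step 5: induction.** By Step 4, the map $a_i\mapsto g_i$ extends to a homomorphism which splits $\Lambda\to\bar\Lambda$. Hence

$$
\Lambda=\Lambda'\oplus\langle g_1\rangle\oplus\dots\oplus\langle g_r\rangle,\qquad\Sigma=(\Sigma\cap\Lambda')\cup\{\pm g_1,\dots,\pm g_r\}.
$$

If $\Lambda'=0$, the model is decomposable. Otherwise $\Sigma\cap\Lambda'$ generates $\Lambda'$, and the restriction of $J$ to $\Lambda'$ is a smaller abelian ferromagnet.

This smaller model has no barrier. If it had one, Lemma 3.2 would provide one on graphs with its own edge weight. On the same graphs, the measure $\lambda$ of the full model is a product over the two summands. Let $L$ depend only on the $\Lambda'$ component. The other summand then multiplies the left side of (3.1) by its partition function $Z''(\rho'')$, and the right side by $Z''(0)$. Since $Z''(\rho'')\le Z''(0)$ by (2.2), the full model would have a barrier.

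By induction the smaller model is decomposable, and therefore so is the full model. ∎

## References

1. P. Arnold, S. R. Sharpe, L. G. Yaffe, Y. Zhang. Weakly first-order phase transitions: the ε expansion versus numerical simulations in the cubic anisotropy model. *Phys. Rev. Lett.* 78 (1997) 2062.
2. M. Biskup, L. Chayes. Rigorous analysis of discontinuous phase transitions via mean-field bounds. *Commun. Math. Phys.* 238 (2003) 53–93.
3. E. Brézin, J. C. Le Guillou, J. Zinn-Justin. Discussion of critical phenomena for general $n$-vector models. *Phys. Rev. B* 10 (1974) 892.
4. H. Chen, P. Hou, S. Fang, Y. Deng. Monte Carlo study of duality and the Berezinskii–Kosterlitz–Thouless phase transitions of the two-dimensional $q$-state clock model in flow representations. arXiv:2205.02642.
5. A. Collevecchio, T. M. Garoni, T. Hyndman, D. Tokarev. The worm process for the Ising model is rapidly mixing. *J. Stat. Phys.* 164 (2016); arXiv:1509.03201.
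6. R. S. Ellis, C. M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete* 44 (1978) 117–139.
7. W. Feng, H. Guo, Y. Zhang. An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models. arXiv:2609.26197.
8. A. Galanis, D. Štefankovič, E. Vigoda, L. Yang. Ferromagnetic Potts model: refined #BIS-hardness and related results. *SIAM J. Comput.* 45 (2016).
9. C. Gattringer, D. Göschl, P. Törek. Exploring the worldline formulation of the Potts model. arXiv:1911.12728.
10. J. Ginibre. General formulation of Griffiths' inequalities. *Commun. Math. Phys.* 16 (1970) 310–328.
11. L. A. Goldberg, M. Jerrum. Approximating the partition function of the ferromagnetic Potts model. *J. ACM* 59 (2012).
12. L. A. Goldberg, M. Jerrum. Approximating pairwise correlations in the Ising model. arXiv:1810.05830.
13. V. K. Gore, M. R. Jerrum. The Swendsen–Wang process does not always mix rapidly. *J. Stat. Phys.* 97 (1999) 67–86.
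14. H. Guo, M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. arXiv:1605.00139.
15. J. Huijben, V. Patel, G. Regts. Sampling from the low temperature Potts model through a Markov chain on flows. arXiv:2103.07360.
16. F. Jaeger, D. L. Vertigan, D. J. A. Welsh. On the computational complexity of the Jones and Tutte polynomials. *Math. Proc. Cambridge Philos. Soc.* 108 (1990) 35–53.
17. D. A. Levin, Y. Peres, E. L. Wilmer. *Markov Chains and Mixing Times.* American Mathematical Society, 2009.
18. N. Prokof'ev, B. Svistunov. Worm algorithms for classical statistical models. *Phys. Rev. Lett.* 87 (2001) 160601.
19. J. Rudnick. First-order transition induced by cubic anisotropy. *Phys. Rev. B* 18 (1978) 1406.
20. B. Simon, R. B. Griffiths. The $(\phi^4)_2$ field theory as a classical Ising model. *Commun. Math. Phys.* 33 (1973) 145–164.
21. Z. Tobias, N. P. Breuckmann, B. Placke. Optimal decoding with the worm. arXiv:2603.05428.
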